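# THE PRICE OF CORRECTABLE FEEDBACK: MINIMAX ONLINE LEARNING FROM AN INACCURATE LEDGER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An appeal can repair a record, but it cannot undo the decisions taken while the record was wrong. We determine what those decisions must cost. The learner sees only a running total of recorded losses, which may be late, wrong, or rewritten without notice. Suppose the error in this total never exceeds $\sigma$ and moves by at most $C$ overall, with $\sigma\le C\le T$. The minimax regret over $T$ rounds is then $\Theta(\sqrt T+\sqrt{\sigma C})$. More generally, one integral gives the minimax regret for every multiscale error profile, up to absolute constants, on Euclidean balls and for any number of experts. Exact correction replay can incur $T^{2/3}$ regret where $\sqrt T$ is achievable. Our algorithm, ESCROW, attains the optimum by pushing its decisions away from $O(\log T)$ of its earlier ones. Without knowledge of the error it loses the square root of a logarithm, which we show is necessary. With bandit feedback, a version of the two-parameter law holds up to a factor $\sqrt{\log K}$ for $K$ arms. These results answer a question of Bar-On and Mansour (2024).

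## 1 INTRODUCTION

A platform that learns from validated outcomes keeps a ledger of how each action has performed. At any moment some entries are missing, some will be reversed on appeal, and some will stay wrong. The platform must act without knowing which.

The FARR-SC reputation mechanism (Anonymous, 2027) responds with *exact correction replay*: it replaces the corrected entries and recomputes its weights. Its regret bound charges for every unit of corrected or corrupted loss. Bar-On and Mansour (2024) analyze the same rule for exponential weights and charge for how long errors persist. For standing error $\sigma$ and cumulative error $C$, these two charges are $C$ and $\sqrt{\sigma T}$.

We show that the optimal charge is $\sqrt{\sigma C}$. Suppose $T^{2/3}$ labels are reversed, with at most $T^{1/3}$ wrong at a time. Both earlier bounds are then $T^{2/3}$, and no rule that maps the current ledger to a decision does better. Yet regret $O(\sqrt T)$ is achievable, the same order as with perfect labels.

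Ledger error can harm a learner repeatedly only if the learner keeps changing its decision. ESCROW makes each change earn negative regret against the ledger, at every scale of movement simultaneously. This credit pays for the harm, so the learner never has to identify a wrong label.

## 2 PROBLEM FORMULATION

The decision set $\mathcal W$ is compact, convex and finite-dimensional, with diameter at most $1$ in a norm $\|\cdot\|$. The horizon $T\ge2$ is known. In round $t$ the learner chooses $w_t\in\mathcal W$ and incurs $\langle\ell_t,w_t\rangle$, where $\|\ell_t\|_*\le1$. Regret is measured on the true losses:
$$\mathrm{Reg}=\max_{u\in\mathcal W}\sum_{t=1}^T\langle\ell_t,w_t-u\rangle .$$

Let $L_t=\sum_{s<t}\ell_s$. Before round $t$ the learner receives only a *ledger* $\widehat L_t$, an arbitrary vector with $\widehat L_1=0$. The *ledger error* $H_t=L_t-\widehat L_t$ is never observed. Delay, corruption and correction are all special cases.

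For a path $X$, let $|X|_\infty$ be the largest norm of its points and $\operatorname{len}(X)$ the sum of the norms of its increments. Paths of losses use the dual norm. The *standing error* is $|H|_\infty$ and the *cumulative error* is $\operatorname{len}(H)$. Errors of different amplitudes are separated by
$$\operatorname{len}_\delta(H)=\min\{\operatorname{len}(P):P_1=0,\ |H-P|_\infty\le\delta\}.$$
A *profile* is a nonincreasing function $\varphi:(0,\infty)\to[0,\infty]$. The error *obeys* $\varphi$ if $\operatorname{len}_\delta(H)\le\varphi(\delta)$ for all $\delta>0$.

**Assumption 1 (Regularizer).** *There is a continuous, $2$-strongly convex $R:\mathcal W\to[0,B]$, with $B\ge1$.*

We use two standard geometries.

- The *ball* is a Euclidean ball of radius $1/2$, with $R(w)=\|w\|^2$ and $B=1$.
- The *simplex* on $K\ge2$ experts has norm $\frac12\|\cdot\|_1$, dual norm $2\|\cdot\|_\infty$, regularizer $R(w)=\frac12(\ln K+\sum_iw(i)\ln w(i))$, and $B=\lfloor\log_2K\rfloor$.

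Throughout, $O$, $\Omega$ and $\Theta$ hide absolute constants.

## 3 ESCROW

**Speed limit.** The learner follows the ledger at bounded speed. It sets $\widetilde L_1=0$ and obtains $\widetilde L_{t+1}$ by moving from $\widetilde L_t$ straight toward $\widehat L_{t+1}$, stopping on arrival or after distance $4$. The inputs to the updates below are $g_t=\widetilde L_{t+1}-\widetilde L_t$.

**Anchors.** A *run* has a learning rate $\eta$, and its steps are numbered from $1$. It starts at $\theta_1=0$ and plays
$$w_t=\arg\max_{w\in\mathcal W}\{\langle\theta_t,w\rangle-R(w)\}.$$
For $k=1,\dots,\lceil\log_2T\rceil$, scale $k$ has a radius $h_k=2^{-k}$, an anchor time $a_{k,0}=1$, and a deposit $y_{k,0}=h_k/2$. It *fires* at step $t$ if $\|w_t-w_{a_{k,t-1}}\|\ge h_k$. In that case $f_{k,t}=1$ and $a_{k,t}=t$. Otherwise $f_{k,t}=0$ and $a_{k,t}=a_{k,t-1}$.

**Deposits.** Scales that fire draw weight from the others:
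$$y_{k,t}=\max\{h_k/2,\ y_{k,t-1}\exp(f_{k,t}-\lambda_t/h_k^2)\}.$$
Here $\lambda_t\ge0$ is the least value for which $\sum_ky_{k,t}\le1$.

**Decision update.** After receiving $g_t$, the run defines $\theta_{t+1}$ by
$$\Big(1-\tfrac13\sum_ky_{k,t}\Big)\theta_{t+1}+\tfrac13\sum_ky_{k,t}\,\theta_{a_{k,t}}=-\eta\sum_{s\le t}g_s.\tag{1}$$
Replay would set $\theta_{t+1}$ equal to the right side. Here part of the weight is held at the anchors, so $\theta_{t+1}$ overshoots away from them. A step costs one regularized maximization, one scalar equation, and $O(\log T)$ vector operations.

**Credit and restarts.** A run tracks
$$Q=\sum_t\|w_{t+1}-w_t\|^2,\qquad F=\sum_{t,k}f_{k,t}\,y_{k,t-1}h_k^2,\qquad E=\max\{Q/3,\,F/6\}.$$
*Tuned* ESCROW uses one run. *Untuned* ESCROW uses runs $i=0,1,\dots$ with $\eta_i=2^{-i}\sqrt{B/T}$, and ends each run once its credit $E$ reaches $3B$. The path $\widetilde L$ is not reset between runs.

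## 4 THEORY

All proofs are in Appendix A. For a profile $\varphi$, put $\bar\varphi=\min\{\varphi,T\}$ and $\delta^*=\sup\{\delta>0:\bar\varphi(\delta)\ge B\delta\}$, with $\sup\emptyset=0$. Define
$$\Psi(\varphi)=\int_0^{\delta^*}\sqrt{\frac{B\,\bar\varphi(\delta)}{\delta}}\;d\delta,\qquad G(\varphi)=\sqrt{BT}+\Psi(\varphi).$$

**Theorem 1 (Minimax regret for every error profile).** *Tuned ESCROW with $\eta=B/(952\,G(\varphi))$ has regret $O(G(\varphi))$ whenever the ledger error obeys $\varphi$.*

*Conversely, consider the ball or the simplex, with $T\ge B$. For every $\varphi$, every randomized learner has expected regret $\Omega(G(\varphi))$ on some instance obeying $\varphi$.*

**Corollary 1 (Standing and cumulative error).** *In these geometries, with standing error at most $\sigma$ and cumulative error at most $C\le T$, the minimax regret is*
$$\Theta\Big(\sqrt{BT}+\min\{C,\sqrt{B\sigma C}\}\Big).$$

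This is the profile $\varphi(\delta)=C\,\mathbf 1\{\delta<\sigma\}$, for which $\delta^*=\min\{\sigma,C/B\}$.

Because the error is never observed, its size cannot be estimated for tuning. The next result gives the cost of this.

**Theorem 2 (Unknown error).** *For every profile $\varphi$ that the error obeys, untuned ESCROW satisfies*
$$\mathrm{Reg}=O\Big(G\sqrt{\log\big(2G/\sqrt{BT}\big)}\Big),\qquad G=G(\varphi).$$
*Conversely, suppose a learner on $[-\frac12,\frac12]$ has expected regret at most $G_0$ whenever $H\equiv0$. Let $k\ge2$ be even and $2\cdot9^kG_0\le\sigma\le\lfloor T/k\rfloor$. Then its expected regret is at least $\frac{\sqrt k}{8}\sqrt{\sigma C}$ on some instance with standing error at most $\sigma$ and cumulative error at most $C=k\sigma$.*

Untuned ESCROW therefore keeps the optimal $O(\sqrt{BT})$ rate on accurate ledgers. Taking $\sigma=2\cdot9^kG_0$ gives $k=\Theta(\log(G/G_0))$, so every learner with that property pays the same logarithmic factor.

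A *replay rule* plays $w_t=\pi_t(\widehat L_t)$ for measurable maps $\pi_t$ fixed in advance. This includes exponential weights on the corrected ledger, with any learning rates that do not depend on the loss values.

**Theorem 3 (Replay is polynomially suboptimal).** *Let $1\le\sigma\le\min\{C/2,T/16\}$. Every replay rule on $[-\frac12,\frac12]$ has regret at least $\frac1{26}\min\{C,\sqrt{\sigma T}\}$ on some instance with standing error at most $\sigma$ and cumulative error at most $C$. In this instance each wrong record is corrected exactly once.*

For bandit feedback, an oblivious adversary fixes $\ell_s=\sum_{e=s}^{T+1}r_{s,e}\in\mathbb R^K$. The first record is $r_{s,s}$, and the *amendment* $r_{s,e}$, $e>s$, is posted after round $e$. The case $e=T+1$ represents an error that is never repaired. The learner pulls an arm $A_s$ and sees only that coordinate of each posted entry.

Write $c_{s,e}=\|r_{s,e}\|_*$ and assume, for all $s$ and $t$,
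$$\sum_ec_{s,e}\le1,\qquad\sum_{s\le t\le e,\ s<e}c_{s,e}\le\bar\sigma,\qquad\sum_{s<e}c_{s,e}\le\bar C.$$
After rescaling, the first condition covers bounded labels with boundedly many corrections each. The other two bound standing and cumulative error without cancellation.

**Theorem 4 (Bandit feedback).** *Let $2\le K\le T$ and $1\le\bar\sigma\le\bar C\le T$. A learner that knows $\bar\sigma\bar C$ can achieve expected regret $O\big(\sqrt{(KT+\bar\sigma\bar C)\log K}\big)$. Every learner has worst-case expected regret $\Omega\big(\sqrt{KT+\bar\sigma\bar C}\big)$.*

## 5 CONSEQUENCES

**Error regimes.** Table 1 lists three cases. The second answers the question of Bar-On and Mansour (2024, Discussion) whether their bounds can be improved when recorded and true losses are close. Its upper bound follows from $\sigma\le\varepsilon d$ and $C\le2\varepsilon T$, and its lower bound is in Appendix A.5. In the third case all scales contribute equally to $\Psi$, and the resulting logarithm is necessary.

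Table 1: Orders of regret for two actions, omitting a common $\sqrt T$ term.

| Error model | Earlier bound | Minimax regret |
|---|---|---|
| Standing $\sigma$, cumulative $C$, with $\sigma\le C\le T$ | $\min\{C,\sqrt{\sigma T}\}$ | $\sqrt{\sigma C}$ |
| Each record off by at most $\varepsilon\le1$ and repaired once within $d$ rounds, $2\le d\le T/2$ | $\min\{\varepsilon T,\sqrt{\varepsilon dT}\}$ | $\varepsilon\sqrt{dT}$ |
| Profile $V^2/\delta$, with $V\le T$ | — | $V\log(2T/V)$ |

**Reputation selectors.** The upper bounds in Theorems 1 and 2 hold pathwise. They therefore cover adaptive adversaries, and convex losses through their gradients at the played points.

The analysis of FARR-SC (Anonymous, 2027, Appendix A.5) bounds its selector regret by a linear regret plus a support penalty $S_T(m)$. Replacing its Hedge weights by ESCROW leaves that penalty and the bound of Theorem 2. The separate terms for stale ledgers, learning-rate changes and corrected mass disappear.

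## 6 RELATED WORK

Evolving observations (Bar-On and Mansour, 2024) is the closest model. Their full-information bound is $O(\sqrt{(T+\sum_t\|H_t\|_\infty)\log K})$, and Flaspohler et al. (2021) obtain related bounds for delays with hints. Their bandit bound also sums errors over their lifetimes, and charges linearly for errors that outlive about $(T/K)^{1/4}$ rounds. Theorem 4 places no limit on lifetimes.

In delayed learning (Weinberger and Ordentlich, 2002; Joulani et al., 2013; Masoudian et al., 2022; Ryabchenko et al., 2026), the learner knows which labels are outstanding and can trust the rest. Anonymous composite feedback (Cesa-Bianchi et al., 2018) removes timestamps but bounds the delay. Our lower-bound gadget develops the blocking argument from this literature so that many scales can be superposed.

Several ingredients have earlier sources:

- Negative one-step movement terms appear in Syrgkanis et al. (2015). ESCROW obtains such terms between distant rounds.
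- The deposit update borrows scale-dependent rates from Bubeck et al. (2017) and weight floors from Herbster and Warmuth (1998).
- The restarts follow reward doubling (Streeter and McMahan, 2012).
- Lemma 2 is an algorithmic analogue of the martingale jump inequality (Pisier and Xu, 1988; Bourgain, 1989), in the spirit of Rakhlin and Sridharan (2017).
- The summation over scales in Appendix A.4 is a truncated-variation argument of the kind used by Łochowski (2015).

## 7 LIMITATIONS

*Losses.* The lower bounds concern linear losses, and curved losses can admit smaller regret. *Bandits.* Theorem 4 assumes a known budget, does not exploit cancellation, and leaves a factor $\sqrt{\log K}$. *Deployment.* The constants are not optimized, and we report no experiments.

## 8 CONCLUSION

An inaccurate ledger costs the geometric mean of its standing and cumulative error, summed over scales. Replay rules cannot reach this rate. A learner that also remembers logarithmically many of its own decisions can.

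## REFERENCES

Anonymous. Robust AI-agent reputation via delayed-validation online learning. Under review at ICLR, 2027.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

Y. Bar-On and Y. Mansour. Non-stochastic bandits with evolving observations. arXiv:2405.16843, 2024.

J. Bourgain. Pointwise ergodic theorems for arithmetic sets. *Publications Mathématiques de l'IHÉS*, 1989.

S. Bubeck, N. Devanur, Z. Huang, and R. Niazadeh. Online auctions and multi-scale online learning. In *EC*, 2017.

N. Cesa-Bianchi, C. Gentile, and Y. Mansour. Nonstochastic bandits with composite anonymous feedback. In *COLT*, 2018.

G. Flaspohler et al. Online learning with optimism and delay. In *ICML*, 2021.

M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.

P. Joulani, A. György, and C. Szepesvári. Online learning under delayed feedback. In *ICML*, 2013.

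R. Łochowski. A new theorem on the existence of the Riemann–Stieltjes integral and an improved version of the Loève–Young inequality. *Journal of Inequalities and Applications*, 2015.

S. Masoudian, J. Zimmert, and Y. Seldin. A best-of-both-worlds algorithm for bandits with delayed feedback. In *NeurIPS*, 2022.

G. Pisier and Q. Xu. The strong $p$-variation of martingales and orthogonal series. *Probability Theory and Related Fields*, 1988.

A. Rakhlin and K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. In *COLT*, 2017.

A. Ryabchenko, I. Attias, and D. Roy. A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634, 2026.

M. Streeter and H. B. McMahan. No-regret algorithms for unconstrained online convex optimization. In *NeurIPS*, 2012.

V. Syrgkanis, A. Agarwal, H. Luo, and R. Schapire. Fast convergence of regularized learning in games. In *NeurIPS*, 2015.

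M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 2002.

## A THEORY DETAILS

Sections A.1 and A.2 concern one run of $n$ steps with arbitrary inputs $g_1,\dots,g_n$.

### A.1 MOVEMENT EARNS CREDIT

Let $R^*(\theta)=\max_{w\in\mathcal W}\{\langle\theta,w\rangle-R(w)\}$ and $D(w,\theta)=R(w)-\langle\theta,w\rangle+R^*(\theta)$. Then $D(w_s,\theta_s)=0$, and strong convexity gives $D(w,\theta_s)\ge\|w-w_s\|^2$.

**Lemma 1 (Escrow inequality).** *There is $\mathcal D\ge\max\{E,\ \frac13\sum_tD(w_{t+1},\theta_t)\}$ such that, for all $u\in\mathcal W$,*
$$\eta\sum_{t=1}^n\langle g_t,w_{t+1}-u\rangle\le B-\mathcal D.$$

*Proof.* Let $\rho_1$ be the point mass at $1$. Let $\rho_{t+1}$ be the probability measure that places $y_{k,t}/3$ at each $a_{k,t}$ and the remainder at $t+1$. For $s\le t$, put $m_{s,t}=\rho_t(s)-\rho_{t+1}(s)$.

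Since $\rho_t(t)\ge2/3$ and $\rho_{t+1}(t)\le1/3$, we have $m_{t,t}\ge1/3$. A scale that does not fire keeps its anchor and does not increase its deposit. A scale that fires withdraws its whole deposit from its old anchor. Hence, for $s<t$,
$$m_{s,t}\ge\tfrac13\sum_{k:\,a_{k,t-1}=s}f_{k,t}\,y_{k,t-1}\ge0.$$

Put $\Phi_t=-\sum_s\rho_t(s)R^*(\theta_s)$. By (1), for every $w\in\mathcal W$,
$$R(w)+\eta\sum_{s<t}\langle g_s,w\rangle=\Phi_t+\sum_s\rho_t(s)D(w,\theta_s).\tag{2}$$
Subtract (2) at $t$ from (2) at $t+1$, and evaluate at $w=w_{t+1}$:
$$\eta\langle g_t,w_{t+1}\rangle=\Phi_{t+1}-\Phi_t-\mathcal D_t,\qquad\mathcal D_t=\sum_{s\le t}m_{s,t}D(w_{t+1},\theta_s).$$
We have $\Phi_1=\min R\ge0$, and (2) gives $\Phi_{n+1}\le B+\eta\sum_t\langle g_t,u\rangle$. Summing over $t$ proves the inequality with $\mathcal D=\sum_t\mathcal D_t$.

The terms $s=t$ give $\mathcal D\ge\frac13\sum_tD(w_{t+1},\theta_t)\ge Q/3$. Since the deposits sum to at most $1$,
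$$\mathcal D_t\ge\tfrac13\sum_kf_{k,t}y_{k,t-1}\big(\|w_{t+1}-w_t\|^2+\|w_{t+1}-w_{a_{k,t-1}}\|^2\big).$$
When scale $k$ fires, the bracket is at least $h_k^2/2$ by the triangle inequality. Thus $\mathcal D\ge F/6$. □

### A.2 CREDIT CONTROLS EVERY SCALE

**Lemma 2 (Short approximating paths).** *For every $h\in[1/T,1]$ there are $z_1,\dots,z_{n+1}\in\mathcal W$ with $\|z_t-w_t\|\le h$ and*
$$1+\operatorname{len}(z)\le(4+84E)/h.$$

*Proof.* We first bound $\Lambda=\sum_t\lambda_t$. Fix $t$ and write $\tilde y_k=y_{k,t-1}\exp(f_{k,t})$, so that $\tilde y_k\ge y_{k,t}$. If $\lambda_t>0$, the new deposits sum to $1$, and those above their floors sum to at least $1/2$. Each deposit above its floor satisfies
$$h_k^2(\tilde y_k-y_{k,t})=h_k^2\,y_{k,t}\big(\exp(\lambda_t/h_k^2)-1\big)\ge\lambda_ty_{k,t}.$$
Therefore, whether or not $\lambda_t>0$,
$$\frac{\lambda_t}2\le\sum_kh_k^2(y_{k,t-1}-y_{k,t})+(\mathrm e-1)\sum_kf_{k,t}y_{k,t-1}h_k^2.$$
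Deposits start at their floors, so the first sum telescopes over $t$ to a nonpositive number. Hence $\Lambda\le2(\mathrm e-1)F\le12(\mathrm e-1)E$.

Choose $k$ with $h/2\le h_k\le h$, and let $N_k$ be its number of firings. We have $\ln y_{k,t}\ge\ln y_{k,t-1}+f_{k,t}-\lambda_t/h_k^2$ and $y_{k,n}\le1$. It follows that
$$N_k\le\ln(2/h_k)+\Lambda/h_k^2.$$

Set $z_t=w_{a_{k,t}}$ for $t\le n$, and $z_{n+1}=w_{n+1}$. The firing rule gives $\|z_t-w_t\|<h_k$. A firing at step $t$ moves $z$ by at most
$$h_k+\|w_t-w_{t-1}\|\le2h_k+\|w_t-w_{t-1}\|^2/(4h_k).$$
The only other move is the last one, which has length at most $1$. Thus
$$1+\operatorname{len}(z)\le2+2h_k\ln(2/h_k)+\frac{2\Lambda+Q/4}{h_k}\le\frac{2+42E}{h_k},$$
using $h_k\le1/2$ and $Q\le3E$. Finally, $h_k\ge h/2$. □

### A.3 THE SPEED LIMIT

**Lemma 3.** *If $H$ obeys $\varphi$ and $\widetilde H=L-\widetilde L$, then $\widetilde H/34$ obeys $\bar\varphi$.*

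*Proof.* Since $\operatorname{len}(\widetilde H)\le5T$, it suffices to prove $\operatorname{len}_{3\delta}(\widetilde H)\le34\operatorname{len}_\delta(H)$. Let $P$ attain $\operatorname{len}_\delta(H)$, and put
$$p_t=\|P_{t+1}-P_t\|_*,\qquad Y=\widetilde H-P,\qquad d_t=\|Y_t\|_*.$$
The path $L-P$ stays within $\delta$ of $\widehat L$.

Write $\widetilde L_{t+1}=(1-\beta)\widetilde L_t+\beta\widehat L_{t+1}$ and $d'=\|L_{t+1}-P_{t+1}-\widetilde L_t\|_*\le d_t+1+p_t$. By convexity, $d_{t+1}\le(1-\beta)d'+\beta\delta$.

Suppose $d_{t+1}>3\delta$. Then $d'>3\delta$ and $\beta<1$. The step therefore has length $4$, so $\beta\ge4/(d'+\delta)$. Consequently
$$d_{t+1}\le d'-4\,\frac{d'-\delta}{d'+\delta}\le d'-2\le d_t-1+p_t.$$
Summing the increments of $(d_t-3\delta)_+$, which starts at $0$, shows that at most $\operatorname{len}(P)$ rounds have $d_t>3\delta$.

Let $Y'_t$ be $Y_t$ minus its radial retraction onto the ball of radius $3\delta$. Radial retraction is $2$-Lipschitz in any norm. So $Y'$ moves on at most $2\operatorname{len}(P)$ steps, and by at most $3(5+p_t)$ on step $t$. Hence $\operatorname{len}(Y')\le33\operatorname{len}(P)$. The path $P+Y'$ starts at $0$ and stays within $3\delta$ of $\widetilde H$. □

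### A.4 UPPER BOUNDS IN THEOREMS 1 AND 2

For the analysis, supply the final input $g_T=\ell_T$ and extend all error paths constantly to time $T+1$. This changes no decision. Let run $i$ have rate $\eta_i$ and final credit $E_i$, and put $M=\sum_i(4+84E_i)$.

**Lemma 4.** *If $H$ obeys $\varphi$, then*
$$\mathrm{Reg}\le\sum_i\frac{B-E_i}{\eta_i}+34\,G(\varphi)\Big(1+7\sqrt{M/B}\Big).$$

*Proof.* Let $w_t^+$ be the iterate computed after round $t$ by the run that played that round. Fix $u$. For paths with $X_1=0$, define the linear functional
$$\mathcal I(X)=\sum_{t=1}^T\langle X_{t+1}-X_t,\ w_t^+-u\rangle.$$
Since $\ell_t=g_t+\widetilde H_{t+1}-\widetilde H_t$, the regret against $u$ equals
$$\sum_t\langle g_t,w_t^+-u\rangle+\sum_t\langle\ell_t,w_t-w_t^+\rangle+\mathcal I(\widetilde H).$$
Lemma 1 bounds the first sum by $\sum_i(B-E_i)/\eta_i$. By Cauchy–Schwarz, the second is at most $\sqrt{3T\sum_iE_i}\le\sqrt{BT}\sqrt{M/B}$.

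*One scale.* We claim that
$$\mathcal I(X)\le2\sqrt{M\,|X|_\infty\operatorname{len}(X)}.\tag{3}$$
Assume $X\ne0$ and put $h=\sqrt{M|X|_\infty/\operatorname{len}(X)}$. Then $h\ge1/T$, because $\operatorname{len}(X)\le2T|X|_\infty$. If $h>1$, (3) follows from $\mathcal I(X)\le\operatorname{len}(X)$.

Otherwise, concatenate the paths that Lemma 2 gives for the runs, dropping the first point of each. Every junction costs at most $1$. We obtain $z_1,\dots,z_T\in\mathcal W$ with $\|z_t-w_t^+\|\le h$ and $1+\operatorname{len}(z)\le M/h$. Replacing $w^+$ by $z$ and summing by parts gives
$$\mathcal I(X)\le h\operatorname{len}(X)+|X|_\infty\big(1+\operatorname{len}(z)\big),$$
which proves (3).

*All scales.* By Lemma 3, $X=\widetilde H/34$ obeys $\bar\varphi$. If $\delta^*=0$, then $\bar\varphi\equiv0$ and $X=0$. Otherwise put $\delta_j=2\cdot4^{-j}\delta^*$ for $j\ge0$, and let $P^j$ attain $\operatorname{len}_{\delta_j}(X)$. Then
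$$X=P^0+\sum_{j\ge1}(P^j-P^{j-1}).$$

Monotonicity gives $\bar\varphi\ge B\delta^*$ on $(0,\delta^*)$, so $\Psi\ge2B\delta^*$. Therefore $\mathcal I(P^0)\le\bar\varphi(2\delta^*)<2B\delta^*\le\Psi$.

The path $P^j-P^{j-1}$ has supremum at most $5\delta_j$ and length at most $2\bar\varphi(\delta_j)$. Also,
$$\sqrt{B\delta_j\bar\varphi(\delta_j)}\le\int_{\delta_{j+1}}^{\delta_j}\sqrt{B\bar\varphi(\delta)/\delta}\;d\delta.$$
Summing (3) over $j\ge1$ gives $\mathcal I(X)\le\Psi\,(1+2\sqrt{10M/B})$. The lemma follows since $2\sqrt{10}<7$. □

**Tuned rate.** With one run, $M/B\le4+84E/B$. Using $7\sqrt x\le x/3+37$,
$$\mathrm{Reg}\le\frac{B-E}\eta+34G\,(40+28E/B).$$
For $\eta=B/(952G)$ the terms in $E$ cancel, leaving $O(G)$.

**Untuned rate.** Suppose $J$ runs are used. A step increases $E$ by at most $1$, so every $E_i\le4B$ and $M\le340BJ$. Each run $i<J-1$ has $(B-E_i)/\eta_i\le-2^{i+1}\sqrt{BT}$. The last run contributes at most $2^{J-1}\sqrt{BT}$. Hence
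$$\mathrm{Reg}\le(2-2^{J-1})\sqrt{BT}+34G\,(1+130\sqrt J).$$

Let $J_0=\log_2(2G/\sqrt{BT})\ge1$. If $J\le J_0$, this is $O(G\sqrt{J_0})$. If $J=J_0+x$ with $x>0$, then $2^{J-1}\sqrt{BT}=2^xG$ and $\sqrt J\le\sqrt{J_0}+\sqrt x$. The same bound follows because $4420\sqrt x-2^x$ is bounded above. □

### A.5 LOWER BOUND IN THEOREM 1

Both geometries have vectors $x^1,\dots,x^B$ of dual norm $1$ with the following property. For every $\tau\in\{\pm1\}^B$, some $u\in\mathcal W$ has $\langle x^i,u\rangle=\tau_i/2$ for all $i$. On the ball, take any unit vector. On the simplex, label the experts by sign vectors, using each at least once, and let $x^i$ be half the $i$th sign.

Form $B$ epochs of $N=\lfloor T/B\rfloor\ge T/(2B)$ rounds, with zero loss in leftover rounds. Attach an independent standard Gaussian $Z_t$ to each round. Let $\tau_i$ be the sign of their sum over epoch $i$, and use the corresponding $u$ as comparator. If $\xi$ is the sign of a sum of $q$ Gaussians from epoch $i$, Sheppard's formula gives
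$$\mathbb E[\xi\tau_i]=\tfrac2\pi\arcsin\sqrt{q/N}\ge\tfrac2\pi\sqrt{q/N}.\tag{4}$$

With an accurate ledger and $\ell_t=-\operatorname{sign}(Z_t)x^i$ in epoch $i$, the learner's expected loss is zero. By (4), its expected regret is at least $B\sqrt N/\pi=\Omega(\sqrt{BT})$.

**The gadget $(n,q,A)$.** Suppose $3nq\le N$. In each epoch $i$, take $n$ disjoint blocks of $3q$ consecutive rounds. For each block, let $\xi$ be the sign of the Gaussian sum over its middle third. Each round of the first third receives true loss $-(A/q)\xi x^i$. This loss is initially recorded as zero and is corrected $2q$ rounds later.

The error rises to norm $A$ and returns to zero, so it has length $2A$ per block. Everything posted before round $t$ is a function of $Z_1,\dots,Z_{t-1}$, while the loss of round $t$ has mean zero and depends only on later Gaussians. The learner's expected loss is therefore zero, even if it sees the individual records. By (4), the expected regret per epoch is at least
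$$nA\sqrt{q/N}\,/\pi.\tag{5}$$
The same reasoning applies to a sum of gadgets built on the same Gaussians, and their contributions (5) add.

**Choice of scales.** Assume $\delta^*>0$ and take $\delta_j$ as in A.4. Put $b_1=\bar\varphi(\delta_1)$ and $b_j=\bar\varphi(\delta_j)-\bar\varphi(\delta_{j-1})$ for $j\ge2$. Let $S=\sum_{j\ge1}\sqrt{B\delta_jb_j}$. Bounding the integral on each interval $[\delta_j,4\delta_j]$ and using subadditivity of the square root,
$$\Psi\le2\sum_{j\ge1}\sqrt{B\delta_j\bar\varphi(\delta_j)}\le2\sum_{i\ge1}\sqrt{Bb_i}\sum_{j\ge i}\sqrt{\delta_j}=4S.$$

Call $j$ *active* if $\delta_j\ge3$ and $b_j\ge B\delta_j$. Indices with $\delta_j<3$ contribute at most $2\sqrt{3BT}$ to $S$. Since $b_1\ge B\delta_1$, indices with $b_j<B\delta_j$ contribute at most $B\sum_{j\ge2}\delta_j=B\delta_1/3\le S/3$. Hence the active part $S_{\rm act}$ of the sum satisfies
$$\Psi\le6S_{\rm act}+21\sqrt{BT}.\tag{6}$$

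Superpose, over active $j$, the gadgets with
$$n_j=\lfloor b_j/(B\delta_j)\rfloor,\qquad q_j=\lfloor N/(3n_j)\rfloor,\qquad A_j=\delta_j/12.$$
Here $3\le3n_j\le N$, so $q_j\ge N/(6n_j)$. We check three properties.

- *Bounded losses.* Each loss has norm at most $\sum_j6n_jA_j/N\le\sum_jb_j/(2BN)\le1$.
- *Profile.* Given $\delta$, the gadgets with $\delta_j<\delta$ have total amplitude less than $\delta$. The others have total length at most $\sum_{j:\,\delta_j\ge\delta}b_j\le\varphi(\delta)$.
- *Regret.* By (5), gadget $j$ contributes at least $BA_j\sqrt{n_j/6}/\pi\ge\sqrt{B\delta_jb_j}/131$.

Some realization thus forces expected regret at least $S_{\rm act}/131$. Together with (6) and the $\Omega(\sqrt{BT})$ bound, this proves the theorem. □

For the second row of Table 1, use one epoch and one gadget, with $q=\lfloor d/2\rfloor$, $A=\varepsilon q$ and $n=\lfloor T/(3q)\rfloor$. Then (5) is $\Omega(\varepsilon\sqrt{dT})$.

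### A.6 LOWER BOUND IN THEOREM 2

Use $k$ stages of $N=\lfloor T/k\rfloor$ rounds, and put $\alpha_i=\frac\sigma2\,9^{i-k}$. During stage $i$ the ledger changes by $(-1)^i\alpha_i/N$ per round. Leftover rounds have zero loss and a constant ledger. Let $\bar w_i$ be the learner's expected decision on this ledger, averaged over stage $i$.

First consider the instance in which the ledger is accurate and stops changing after stage $i$. Comparing with $u=-(-1)^i/2$ gives
$$G_0\ge\alpha_i\big((-1)^i\bar w_i+\tfrac12\big)-\sum_{j<i}\alpha_j.$$
Both $G_0$ and $\sum_{j<i}\alpha_j$ are at most $\alpha_i/8$. Therefore $(-1)^i\bar w_i\le-1/4$ for every $i$.

Now show the whole ledger, but let the true loss in stage $i$ be $-(-1)^i\sigma/(2N)$ per round. The true losses sum to zero because $k$ is even, while the learner's expected loss is at least $k\sigma/8$. Both $L$ and $\widehat L$ have supremum at most $\sigma/2$ and length at most $k\sigma/2$. This gives the stated error bounds. □

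### A.7 PROOF OF THEOREM 3

Put
$$n=\Big\lfloor\min\Big\{\frac C{2\sigma},\ \frac14\sqrt{\frac T\sigma}\Big\}\Big\rfloor\ge1,\qquad N=\Big\lfloor\frac T{2n}\Big\rfloor\ge4n\sigma,\qquad\alpha=\frac\pi{2N}.$$
We construct complex losses and then take real parts. Let $\zeta_1$ be uniform on the unit circle, and let $\xi_1,\dots,\xi_n$ be independent uniform signs, independent of $\zeta_1$. Set $\zeta_{j+1}=\mathrm i\,\xi_j\zeta_j$.

There are $n$ windows of $2N$ rounds, and leftover rounds have zero loss. Window $j$ has two halves.

- In the first half, each true loss is $\sigma\zeta_{j+1}/N$. It is recorded as zero and corrected at the end of the window.
- In the second half, the true loss is $\ell_t=\mathrm i\,\xi_j\tan(\alpha)\widehat L_t$, and it is recorded accurately.

Each round of the second half multiplies the ledger by $\exp(\mathrm i\xi_j\alpha)\sec\alpha$, so this half rotates it by a quarter turn. By induction, the ledger at the start of window $j$ is $\varrho_j\zeta_j$, where
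$$\varrho_1=0,\qquad\varrho_{j+1}=\varrho_j\sec^N\alpha+\sigma.$$
Since $\tan\alpha\le2/N$, we have $\sec^{nN}\alpha\le\exp(2n/N)<2$. Thus $|\widehat L_t|\le2n\sigma$ and $|\ell_t|\le4n\sigma/N\le1$. The standing error is at most $\sigma$, and the cumulative error is at most $2n\sigma\le C$. Taking real parts preserves these bounds.

We claim that $\mathbb E[\ell_t\mid\widehat L_t]=0$. In the first half of window $j$, the sign $\xi_j$ is independent of $(\zeta_j,\widehat L_t)$. In the second half, conditionally on all the signs, $\widehat L_t$ is uniform on a circle of deterministic radius. So $\widehat L_t$ is again independent of $\xi_j$, and the claim holds in both halves.

It follows that $\mathbb E[\operatorname{Re}(\ell_t)\,\pi_t(\operatorname{Re}\widehat L_t)]=0$ for every $t$. The expected regret is therefore
$$\tfrac12\,\mathbb E\,|\operatorname{Re}L_{T+1}|=\frac{\varrho_{n+1}}\pi\ge\frac{n\sigma}\pi\ge\frac{\min\{C,\sqrt{\sigma T}\}}{8\pi}.\qquad\square$$

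### A.8 PROOF OF THEOREM 4

**Algorithm.** Let $\eta=\sqrt{B/(KT+\bar\sigma\bar C)}$ and $\gamma=12\eta$. If $\gamma K>1$, then $T<144BK$ and the trivial bound $T$ suffices. Otherwise use one run, without the speed limit, on the truncated simplex $\{w:w(i)\ge\gamma\text{ for all }i\}$.

In round $s$, draw $A_s$ from the current iterate, denoted $p_s$. Also draw an independent uniform $U_s\in(0,1]$. The entry $r_{s,e}$ is *selected* if the running sum $\sum_{e'\le e}|r_{s,e'}(A_s)|$ first reaches $U_s$ at $e$. Thus at most one entry of round $s$ is selected. None is selected if $U_s>1/2$, because $\|\cdot\|_*=2\|\cdot\|_\infty$.

After round $e$, examine $r_{e,e}$ first, and then the amendments in a fixed order. The run takes a step only when an entry $I=(s,e)$ is selected. Its input $g_I$ then has coordinate $A_s$ equal to $\operatorname{sign}(r_I(A_s))/p_s(A_s)$, and all other coordinates zero. Put $g_I=0$ for unselected entries. Let $v_I$ be the current iterate just before $I$ is examined. For the analysis, also process the entries with $e=T+1$.

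**Regret on the estimates.** First-order optimality gives $D(w_{t+1},\theta_t)\ge\frac12\mathrm{KL}(w_{t+1},w_t)$. Averaging the two lower bounds in Lemma 1 yields
$$\mathcal D\ge\tfrac12E+\tfrac1{12}\sum_t\mathrm{KL}(w_{t+1},w_t).$$
For distributions $v,v'$ and $\|x\|_\infty\le1$, the Gibbs variational principle gives
$$\langle x,v-v'\rangle-\mathrm{KL}(v',v)\le\langle x,v\rangle+\ln\sum_iv(i)\exp(-x(i))\le\sum_iv(i)x(i)^2.$$
Apply this at each step with $x=\gamma g_I$. For every $u$ in the truncated simplex, Lemma 1 then gives
$$\sum_I\langle g_I,v_I-u\rangle\le\frac{B-E/2}\eta+\gamma\sum_{I,i}v_I(i)g_I(i)^2.\tag{7}$$

**Removing dependence.** Generate each arm from an independent seed. For $I=(s,e)$, let $v_I^-$ be the value of $v_I$ in the execution that uses the same randomness but never selects an entry of round $s$. The pair $(p_s,v_I^-)$ is independent of $U_s$ and of the seed of $A_s$.

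If $I$ is selected, no earlier entry of round $s$ was selected, so $v_I=v_I^-$. Given $(p_s,v_I^-)$, the probability that $A_s=i$ and $I$ is selected equals $p_s(i)|r_I(i)|$. Hence
$$\mathbb E\langle g_I,v_I-u\rangle=\mathbb E\langle r_I,v_I^--u\rangle,$$
$$\mathbb E\sum_iv_I(i)g_I(i)^2=\mathbb E\sum_i\frac{v_I^-(i)\,|r_I(i)|}{p_s(i)}\le\frac{c_I}2\Big(K+\frac{\mathbb E\|v_I^--p_s\|}\gamma\Big).$$
We also have $v_I=v_I^-$ on the event $U_s>1/2$. This event has probability $1/2$ and is independent of $(p_s,v_I^-)$, so $\mathbb E\|v_I^--p_s\|\le2\,\mathbb E\|v_I-p_s\|$.

Put $\Delta=\sum_Ic_I\|v_I-p_s\|$. Moving the comparator into the truncated simplex costs at most $\gamma KT$. Combining these facts with (7),
$$\mathbb E\,\mathrm{Reg}\le\tfrac32\gamma KT+\mathbb E\Big[\frac{B-E/2}\eta+3\Delta\Big].$$

**Drift.** Only amendments contribute to $\Delta$. Let $M=4+84E$ and $h=\sqrt{M\bar\sigma/(2\bar C)}\ge1/T$. If $h\le1$, take the path $z$ from Lemma 2. A step taken after round $t$ lies between $p_s$ and $v_{(s,e)}$ only if $s\le t\le e$. Therefore
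$$\Delta\le2h\bar C+\bar\sigma\operatorname{len}(z)\le2\sqrt{2M\bar\sigma\bar C}.$$
If $h>1$, the same final bound follows from $\Delta\le\bar C$.

By the AM–GM inequality, $3\Delta\le M/(168\eta)+3024\,\eta\bar\sigma\bar C$. The terms in $E$ cancel, and
$$\mathbb E\,\mathrm{Reg}\le\frac{B+1}\eta+18\eta KT+3024\,\eta\bar\sigma\bar C=O\Big(\sqrt{B(KT+\bar\sigma\bar C)}\Big).$$

**Lower bound.** Without amendments, the minimax regret for $2\le K\le T$ is $\Omega(\sqrt{KT})$ (Auer et al., 2002). This suffices if $\bar\sigma<3$. Otherwise use the gadget of A.5 on a single epoch of $T$ rounds, with
$$n=\lfloor\bar C/\bar\sigma\rfloor,\qquad q=\lfloor T/(3n)\rfloor,\qquad A=\bar\sigma/6.$$
It satisfies all three budget conditions. By (5), it forces regret $\Omega(\sqrt{\bar\sigma\bar C})$ even with full information. □
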